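\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Identifying a Data Distribution from the Weight Spectra of One Autoencoder Run: a Finite-Width Theorem and an Infinite-Width Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular values of autoencoder weights have been proposed as a vector representation of the training data, with guarantees that involve only the covariance spectrum. This paper asks whether they determine the whole data distribution. We first consider finite autoencoders of any depth with an analytic activation such as tanh or GELU. They are trained by full-batch gradient descent with weight decay, under a known summable schedule whose layerwise rates carry an arbitrarily small random jitter. We prove that the exact layer norms along one bounded run, from an unknown generic initialization, almost surely determine the distribution up to an orthogonal map. This holds among all centred, compactly supported distributions whose positive covariance eigenvalues have multiplicity at most the width of the first layer. We then show that identification can fail at infinite width. Two distributions on $\R^{16}$, supported on manifolds that are not homotopy equivalent, give identical weight spectra and losses at every step of a mean-field autoencoder with one hidden layer. This holds for every schedule and every Lipschitz activation, if the encoder starts isotropically and the decoder starts at zero or at a multiple of the transposed encoder.
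\end{abstract}

\noindent\textbf{Keywords:} autoencoder $\cdot$ vector representation $\cdot$ singular values $\cdot$ identifiability $\cdot$ mean-field limit $\cdot$ isospectrality

\section{Introduction}
Spectra of weight matrices are a common summary of a trained network~\cite{MM}. Nikitina, Bishuk and Bakhteev~\cite{NBB} use the singular values of an autoencoder as an embedding of its training set, and suggest that a trained model can serve as a universal description of data. Their separation theorem assumes that the loss depends on the data only through the covariance, and it separates datasets whose covariance spectra differ. The question behind their proposal is whether weight spectra determine the distribution itself. It is an analogue for data of Kac's question about the shape of a drum~\cite{Kac}.

Linear autoencoders with squared loss depend only on second moments~\cite{BH,Kunin}, while nonlinear ones can learn structure that principal components miss~\cite{Mendes}. Work on data reconstruction recovers finite training sets, but it reads the parameters or gradients themselves~\cite{Haim,WLL,Shen,WD}. A spectrum discards all singular vectors, and a general distribution has infinitely many degrees of freedom. In the negative direction, Yang~\cite{Yang} studies a different kind of spectral indistinguishability, for the moment operators of quadratic networks.

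This paper gives two answers. The theoretical part (Theorem~\ref{thm:main}) shows that one training run of a finite autoencoder identifies a centred, compactly supported distribution up to an orthogonal map. The distribution may be discrete or continuous. The depth is arbitrary, and the initialization is not known to the observer. Only the Euclidean norm of each layer's vector of singular values is used. The main assumptions are an analytic activation, a bounded run with a randomly perturbed summable schedule, and a first layer at least as wide as the multiplicity of each positive covariance eigenvalue. The last condition always holds if the first layer is as wide as the input, even when a later layer has a single neuron.

The second part (Theorem~\ref{thm:iso}) is a two-class experiment that can be solved exactly. One class consists of pairs of orthogonal unit vectors in the quaternionic plane, and the other of pairs of parallel unit vectors. The two data manifolds have different topology. Yet an infinitely wide autoencoder with one hidden layer, an isotropic initial encoder and a zero or transposed initial decoder has the same spectra on both classes throughout training. For this pair, the information found in the first part lies entirely in finite-width corrections.

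Several ideas come from elsewhere. That one generic input can replace all experiments is the principle of universal inputs in control theory~\cite{Sussmann,SW}. Our discrete version uses iterated sums~\cite{DET}. The two manifolds are focal sets of isoparametric families with equal multiplicities~\cite{OT,FKM}. This suggested the example, although the proof does not use that theory. Symmetry reductions of wide networks appear in~\cite{HC}.

\section{Problem statement}
Let $\mathcal P$ be the set of probability measures on $\R^d$ with compact support and mean zero. It contains the empirical measure of every centred dataset. Write $\Sigma_p=\E_p\,xx^\top$.

An autoencoder has $L\ge2$ layers of widths $k_1,\dots,k_{L-1}\ge1$ and $k_L=d$. Its parameters are $\psi=(W_l,b_l)_{l=1}^L$, and
\[
h_0=x,\qquad h_l=\phi(W_lh_{l-1}+b_l)\quad(l<L),\qquad f=W_Lh_{L-1}+b_L,\qquad
\mathcal L(\psi;p)=\tfrac12\E_p|f(x)-x|^2 .
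\]
A training step updates each of the $2L$ blocks $B\in\{W_l,b_l\}$ simultaneously by
\begin{equation}\label{eq:step}
B\leftarrow(1-\lambda^B)B-\eta^B\,\nabla_B\mathcal L(\psi;p).
\end{equation}
Collect the learning rates $\eta^B$ and the decays $\lambda^B$ in $\xi\in\R^{4L}$. The step then has the form $F^p_\xi(\psi)=\psi+\sum_a\xi^aX^p_a(\psi)$ for certain vector fields $X_a^p$. A schedule $(\xi_t)_{t\ge0}$ produces the run $\psi_{t+1}=F^p_{\xi_t}(\psi_t)$.

The embedding $\sigma^{\rm model}(\psi)$ lists the singular values of $W_1,\dots,W_L$. It is the embedding of~\cite{NBB} before truncation and normalization.

\begin{definition}
Two distributions are \emph{congruent} if an orthogonal map carries one to the other. The \emph{norm record} of a run is the array of Frobenius norms $\|W_l\|_F$, $1\le l\le L$, at all times $t\ge0$.
\end{definition}

Two facts limit what can be asked. First, rotating the data together with $W_1$, $W_L$ and $b_L$ changes no singular value. At most the congruence class can therefore be recovered.

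Second, no fixed number of checkpoints separates all distributions. Fix a smooth $\phi$, an initialization and a schedule. The first $T$ embeddings form a vector in some $\R^N$. Take $N+d+2$ points with distinct norms and with $0$ in the interior of their convex hull. The centred distributions on these points form a polytope of dimension $N+1$ and are pairwise non-congruent. By the Borsuk--Ulam theorem, two of them give the same vector.

The task is thus to recover the congruence class of $p$ from the embeddings along a run.

\section{Proposed method}
Algorithm~\ref{alg} describes the representation.

\begin{algorithm}[ht]
\caption{Representation of a distribution by one run}\label{alg}
\begin{algorithmic}[1]
\Require Data $p$, initial parameters $\psi_0$, step scales $\varepsilon_t$, a box $\mathcal B$ of rates.
\For{$t=0,1,2,\dots$}
\State Draw $\zeta_t$ uniformly from $\mathcal B$ and put $\xi_t=\varepsilon_t\zeta_t$;
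\State Output $\xi_t$ and the Euclidean norm of each layer's vector of singular values;
\State Put $\psi_{t+1}=F^p_{\xi_t}(\psi_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theorem conditions.}
\begin{enumerate}
\item[(A1)] \textbf{(Activation)} $\phi$ is real analytic on $\R$, is not a polynomial, and $\phi'(0)\ne0$. Examples are tanh, sigmoid, softplus, SiLU and GELU.
\item[(A2)] \textbf{(Schedule)} The $\zeta_t$ are independent and uniform on a compact box $\mathcal B\subset(0,\infty)^{4L}$ with nonempty interior, which may be arbitrarily small. The numbers $\varepsilon_t>0$ are summable and $\varepsilon_{t+1}/\varepsilon_t\to\kappa\in(0,1]$.
\item[(A3)] \textbf{(Initialization)} $\psi_0$ is \emph{regular for $p$}. A parameter $\psi$ is called regular for $p$ if:
\begin{enumerate}
\item[(i)] in each hidden layer the numbers $|b_{l,i}|$ are nonzero and distinct, and $\phi(b_{1,i})\neq0$ for all $i$;
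\item[(ii)] all entries of $W_2,\dots,W_{L-1}$ are nonzero and, unless $\Sigma_p=0$, no row of $W_1$ lies in $\ker\Sigma_p$;
\item[(iii)] $W_1$ is injective on every eigenspace of $\Sigma_p$ with a positive eigenvalue.
\end{enumerate}
\end{enumerate}

Under (A1) the fields $X^p_a$ are real analytic, because $p$ has compact support. The irregular parameters form the zero set of an analytic function $\Pi_p$, a product of the quantities in (i) and (ii) (squared where needed) and of Gram determinants for (iii). If the positive eigenvalues of $\Sigma_p$ have multiplicity at most $k_1$, then $\Pi_p\not\equiv0$ and almost every $\psi$ is regular. Nothing is required of $W_L$ or $b_L$.

We compare two networks of the same architecture, trained on $p$ and $\tilde p$. Objects of the second network carry a tilde. On pairs $z=(\psi,\tilde\psi)$ put $F_\xi=(F^p_\xi,F^{\tilde p}_\xi)$ and $H_l(z)=\|W_l\|_F^2-\|\tilde W_l\|_F^2$. Define
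\[
\mathcal Z=\bigl\{z:\ H_l(F_{\xi_n}\cdots F_{\xi_1}z)=0\ \text{ for all }l,\text{ all }n\ge0\text{ and all }\xi_1,\dots,\xi_n\in\R^{4L}\bigr\}.
\]
These are the pairs that no further training can tell apart, even with large or negative rates. The first lemma shows that one random schedule tests all schedules at once.

\begin{lemma}\label{lem:univ}
Under (A1) and (A2), almost every schedule has the following property. For all $p,\tilde p\in\mathcal P$, any two bounded runs with this schedule and the same norm record converge, and the pair of limits lies in $\mathcal Z$.
\end{lemma}

\begin{proof}
Bounded runs converge because $\sum\varepsilon_t<\infty$. Write $z_t\to z_\infty$ and $H=H_l$.

For a multi-index $\alpha$ put $(\mathcal D_\alpha g)(z)=\frac1{\alpha!}\partial_\xi^\alpha g(F_\xi z)|_{\xi=0}$. A \emph{word} $\omega=(\alpha_1,\dots,\alpha_j)$ is a possibly empty list of nonzero multi-indices. Its weight is $|\omega|=\sum|\alpha_i|$. Put
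\[
\mathcal D_\omega=\mathcal D_{\alpha_1}\cdots\mathcal D_{\alpha_j},\qquad
I_\omega(\xi_1,\dots,\xi_n)=\sum_{s_1<\dots<s_j\le n}\xi_{s_1}^{\alpha_1}\cdots\xi_{s_j}^{\alpha_j}.
\]
For each $r\ge1$, Taylor's formula gives, locally uniformly in $z$ and the $\xi_s$,
\begin{equation}\label{eq:taylor}
H(F_{\varepsilon\xi_n}\cdots F_{\varepsilon\xi_1}z)=\sum_{|\omega|\le r}I_\omega(\xi_1,\dots,\xi_n)\,\varepsilon^{|\omega|}\mathcal D_\omega H(z)+O(\varepsilon^{r+1}).
\end{equation}

Regard $I=(I_\omega)_{|\omega|\le r}$ as an element of the concatenation algebra of words, truncated at weight $r$. Then $I(\xi_1,\dots,\xi_n)=I(\xi_1)\cdots I(\xi_n)$, and each factor is invertible. For $n=r$ the polynomials $I_\omega$ are nonzero and share no monomials, so the values of $I$ span the algebra. Hence every finite sequence can be continued so that its value leaves any given proper subspace. Repeating this, we get $N$ and a sequence for which the matrix
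\[
\mathsf M(\xi_1,\dots,\xi_N)=\bigl(I_\omega(\xi_1,\dots,\xi_n)\bigr)_{0\le n\le N,\ |\omega|\le r}
\]
is injective. Its entries are polynomials, so it is injective for almost every sequence. Choose $\zeta^*\in\mathcal B^N$ such that $\mathsf M^*=\mathsf M(\zeta^*_1,\kappa\zeta_2^*,\dots,\kappa^{N-1}\zeta_N^*)$ is injective.

Almost surely, for every $r$, there are times $t_i\to\infty$ with $(\zeta_{t_i},\dots,\zeta_{t_i+N-1})\to\zeta^*$. This event does not depend on $p$, $\tilde p$ or the runs. Apply \eqref{eq:taylor} with $z=z_{t_i}$, $\varepsilon=\varepsilon_{t_i}$ and the next $n\le N$ steps of the schedule. The left sides vanish, and the coefficient matrices tend to $\mathsf M^*$. Therefore $\varepsilon_{t_i}^{|\omega|}\mathcal D_\omega H(z_{t_i})=O(\varepsilon_{t_i}^{r+1})$, which gives $\mathcal D_\omega H(z_\infty)=0$ for $|\omega|\le r$.

Since $r$ is arbitrary, the analytic function $H(F_{\xi_n}\cdots F_{\xi_1}z_\infty)$ on $\R^{4Ln}$ has zero Taylor series at the origin. It thus vanishes identically.
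\end{proof}

\begin{lemma}\label{lem:reg}
Under (A1)--(A3), almost surely the run is either unbounded or has a limit that is regular for $p$.
\end{lemma}

\begin{proof}
The value $\Pi_p(\psi_t)$ is analytic in $(\xi_0,\dots,\xi_{t-1})$ and nonzero at the origin. So it is almost surely nonzero.

Fix an integer $R$, and $C$ with $\mathcal B\subset(-C,C)^{4L}$. The fields $X_a^p$ and the function $\Pi_p$ have bounded holomorphic extensions to a complex neighbourhood of $\{|\psi|\le R\}$. Choose $t_0$ so that $\sum_{t\ge t_0}\varepsilon_t$ is small. Then all runs with $|\psi_{t_0}|\le R$ and complex rates $|\xi^a_t|<C\varepsilon_t$, $t\ge t_0$, stay in a compact part of that neighbourhood and converge uniformly.

Condition on such a $\psi_{t_0}$ with $\Pi_p(\psi_{t_0})\neq0$. View $g=\Pi_p(\psi_\infty)$ as a function of the remaining steps. It is analytic in the first $n$ of them. By Fubini's theorem, almost every schedule with $g=0$ has the property that, for each $n$, $g$ vanishes identically in these $n$ steps. Set them to zero and let $n\to\infty$. This gives $\Pi_p(\psi_{t_0})=0$, a contradiction. Hence $g\ne0$ almost surely. Now take the union over $R$.
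\end{proof}

The main step is a rigidity theorem. Its proof uses gradient steps to reduce both networks to a single chain of neurons that looks in an arbitrary direction of the data space.

\begin{theorem}\label{thm:rigid}
Assume (A1). Let $p,\tilde p\in\mathcal P$ and $(\psi,\tilde\psi)\in\mathcal Z$, with $\psi$ regular for $p$ and $\tilde\psi$ regular for $\tilde p$. Then $p$ and $\tilde p$ are congruent.
\end{theorem}

\begin{proof}
Let $\Sigma,\tilde\Sigma$ be the covariances and $U,\tilde U$ their ranges. If both vanish, then $p=\tilde p=\delta_0$. Otherwise assume by symmetry that $\Sigma\ne0$. Write $w_i$ for the rows of $W_1$ and $v_i$ for the columns of $W_L$.

Call a map of pairs a \emph{move} if it sends $\mathcal Z$ into $\mathcal Z$. Multiplying one block by any real number is a move. So is a gradient step of any real size on one block. In both cases the same number is used in the two networks. Compositions of moves are moves, and so are pointwise limits, since $\mathcal Z$ is closed. We first set $b_L=\tilde b_L=0$ and consider only such pairs from now on.

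\medskip\noindent\emph{Step 1: linearized moves.}
For diagonal matrices $D_1,\dots,D_{L-1}$ put
\[
G_l=\bigl(D_lW_{l+1}^\top\cdots D_{L-1}W_L^\top\bigr)\,\Sigma\,\bigl(W_1^\top D_1\cdots W_{l-1}^\top D_{l-1}\bigr),
\]
where empty products are identities. Define $\tilde G_l$ in the same way. Let $\mathcal E_j$ be the linear span of the pairs $\bigl(\diag\phi'(\rho b_j),\diag\phi'(\rho\tilde b_j)\bigr)$, $\rho\ne0$. We claim that
\begin{equation}\label{eq:lin}
W_l\leftarrow W_l+\beta G_l,\qquad \tilde W_l\leftarrow\tilde W_l+\beta\tilde G_l
\end{equation}
keeps the pair in $\mathcal Z$ for all $\beta\in\R$ and all $(D_j,\tilde D_j)\in\mathcal E_j$.

First take $D_j=\diag\phi'(b_j)$ and $\tilde D_j=\diag\phi'(\tilde b_j)$. Multiply $W_1,\dots,W_{L-1}$ by $\varepsilon$ and $W_L$ by $\varepsilon^L$. In terms of the original weights, uniformly on the support,
\[
h_j(x)-h_j(0)=\varepsilon^jD_jW_j\cdots D_1W_1x+O(\varepsilon^{j+1}),\qquad f(x)=O(\varepsilon^L).
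\]
The negative gradient in layer $l$ is $c_\varepsilon\E[A(x)(x-f(x))h_{l-1}(x)^\top]$. Here $c_\varepsilon$ is a power of $\varepsilon$, and $A(x)$ is the first bracket of $G_l$ with $\phi'$ evaluated at the preactivations of $x$. We have $A(x)=A(0)+O(\varepsilon^l)$ and $\E x=0$. The negative gradient is therefore $c_\varepsilon\varepsilon^{l-1}(G_l+O(\varepsilon))$. Take a step whose size compensates for the powers of $\varepsilon$, undo the scaling, and let $\varepsilon\to0$. This gives \eqref{eq:lin}.

Next, we may multiply each $b_j$ by its own $\rho_j\ne0$ before this move and undo it afterwards. The matrix $G_l$ does not involve $W_l$ and is linear in each $D_j$. Successive moves thus add up, which proves the claim.

\medskip\noindent\emph{Step 2: matching the neurons.}
Differentiating at $\rho=0$ shows that $\mathcal E_j$ contains $\bigl((\diag b_j)^n,(\diag\tilde b_j)^n\bigr)$ whenever $\phi^{(n+1)}(0)\ne0$. By (A1) there are infinitely many such $n\ge1$ of one parity. Along these $n$, the sequences $(t^n)$ for distinct $t>0$ are linearly independent, as they grow at different rates. So some combination of these powers equals $1$ at $b_{j,i}$ and vanishes at all entries of $b_j$ and $\tilde b_j$ with a different absolute value. Hence $\mathcal E_j$ contains a \emph{selector} $(e_ie_i^\top,\tilde E_{j,i})$. The diagonal matrix $\tilde E_{j,i}$ has entries $\pm1$ at the indices $i'$ with $|\tilde b_{j,i'}|=|b_{j,i}|$, and zeros elsewhere.

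Choose selectors along any path $(i_1,\dots,i_{L-1})$. Set $W_L=\tilde W_L=0$ and apply \eqref{eq:lin} with $l=L$ and $\beta=1$. The first network gets $W_L=a\Sigma w_{i_1}e_{i_{L-1}}^\top$, where $a\ne0$ is the product of the middle weights on the path. This matrix is nonzero, so $\tilde W_L\ne0$ too. Therefore every $\tilde E_{j,i}$ is nonzero.

For fixed $j$ these $k_j$ matrices have disjoint supports, so each has exactly one nonzero entry. After relabelling the neurons of the second network,
\[
\tilde b_{j,i}=\pm b_{j,i},\qquad\tilde E_{j,i}=\pm e_ie_i^\top .
\]

\medskip\noindent\emph{Step 3: constructing the isometry.}
Return to the given pair, and hold the biases and middle layers fixed. Write $\mathbf W=(W_1,\tilde W_1)$ and $\mathbf V=(W_L,\tilde W_L)$. Let $\mathcal T$ be the vector space of linear maps $T$ such that $\mathbf V\leftarrow\mathbf V+\beta T\mathbf W$ preserves this slice of $\mathcal Z$ for all $\beta$. Define $\mathcal S$ in the same way for $\mathbf W\leftarrow\mathbf W+\beta S\mathbf V$.

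As operators on $(\mathbf W,\mathbf V)$, these maps satisfy $T^2=S^2=0$. Thus
\[
(I+\varepsilon^{-1}T)(I-\beta\varepsilon^2S)(I-\varepsilon^{-1}T)\longrightarrow I+\beta\,TST\qquad(\varepsilon\to0).
\]
So $TST\in\mathcal T$, and polarization gives
\begin{equation}\label{eq:triple}
TST'+T'ST\in\mathcal T\qquad\text{for }T,T'\in\mathcal T,\ S\in\mathcal S.
\end{equation}

The path $(1,\dots,1)$ gives $T_1\in\mathcal T$ and $S\in\mathcal S$. The map $T_1$ writes $(a\Sigma w_1,\tilde a\tilde\Sigma\tilde w_1)$ in the first columns, and $S$ writes $(a\Sigma v_1,\tilde a\tilde\Sigma\tilde v_1)$ in the first rows, with $a\ne0$. Both write zeros elsewhere.

For each $i\ne1$ there is $T_i\in\mathcal T$ that reads only the $i$-th rows, and whose first output column in the first network is a nonzero multiple of $\Sigma w_i$. For $L\ge3$, use the path $(i,1,\dots,1)$.

For $L=2$, the path $(i)$ gives a map $T_i^0$ that writes in column $i$. Let $N$ multiply $W_2$ on the right by $\phi(b_1)\phi(b_1)^\top$, and $\tilde W_2$ by $\phi(\tilde b_1)\phi(\tilde b_1)^\top$. Scale $W_1$ by $\varepsilon$, take a gradient step on $W_2$, undo the scaling, and let $\varepsilon\to0$. This shows that $I+\beta N$ preserves the slice for all $\beta$, and hence so does $e^{\beta N}$. Conjugation gives $e^{\beta N}T^0_i\in\mathcal T$, so $T_i=NT_i^0\in\mathcal T$. Its first output column is $\phi(b_{1,1})\phi(b_{1,i})\Sigma w_i$, as required.

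We have $T_iS=0$ for $i\ne1$. By \eqref{eq:triple} and induction, $(T_1S)^nT_i\in\mathcal T$ for all $n\ge1$ and all $i$, including $i=1$. These maps write only in the first columns. In the first network they write nonzero multiples of $\Sigma^{2n+1}w_i$. These vectors span $U$: each spectral projection of $\Sigma$ for a positive eigenvalue has the form $\Sigma^3P(\Sigma^2)$ with $P$ a polynomial, and by (iii) the projections of the $w_i$ span the eigenspace.

Now set $\mathbf V=0$ and apply any linear combination of these maps. Then set $\mathbf W=0$ and apply $S$. We reach pairs in $\mathcal Z$ with
\begin{equation}\label{eq:rankone}
W_1=e_1u^\top,\quad\tilde W_1=e_1\tilde u^\top,\quad W_L=ve_1^\top,\quad\tilde W_L=\tilde ve_1^\top,\qquad u=a\Sigma v .
\end{equation}
The pairs $(u,\tilde u)$ form a linear subspace of $U\times\tilde U$ that projects onto $U$, and $|u|=|\tilde u|$ on it. It is therefore the graph of a linear isometry $Q:U\to\tilde U$. In particular $\tilde\Sigma\ne0$. Exchanging the networks gives $\dim U=\dim\tilde U$, so $Q$ is onto. Extend it to an orthogonal map of $\R^d$.

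\medskip\noindent\emph{Step 4: a nonlinear measurement.}
Start from \eqref{eq:rankone} with $u\ne0$, so that $v^\top\Sigma u\neq0$. For $l=2,\dots,L-1$ in turn, replace $W_l$ by $G_l$ with the selectors of the path $(1,\dots,1)$. The result is a nonzero multiple of $e_1e_1^\top$, which we rescale to $e_1e_1^\top$. Equality of norms forces $\tilde W_l=\pm e_1e_1^\top$.

Set $W_L$ and $b_2,\dots,b_{L-1}$ to zero. Rescale $b_1$ so that $b_{1,1}$ equals a given $\beta\in\R$. Then $\tilde b_{1,1}=s\beta$, where the sign $s$ is fixed by Step 2. Multiply the middle layers by $\varepsilon$ and take a gradient step of size $\varepsilon^{2-L}$ on $W_L$. As $\varepsilon\to0$, the new $W_L$ tends to $\phi'(0)^{L-2}\,\E_p[x\,\phi(\ip ux+\beta)]\,e_1^\top$. The second network behaves in the same way, up to a sign. Comparing norms, we obtain
\begin{equation}\label{eq:eik}
\bigl|\E_p\,x\,\phi(\ip ux+\beta)\bigr|=\bigl|\E_q\,x\,\phi(\ip ux+s\beta)\bigr|\qquad(u\in U,\ \beta\in\R),
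\end{equation}
where $q$ is the image of $\tilde p$ under $Q^{-1}$. Both $p$ and $q$ are supported in $U$.

\medskip\noindent\emph{Step 5: all moments agree.}
To first order in $u$, \eqref{eq:eik} reads $|\phi'(\beta)|\,|\Sigma u|=|\phi'(s\beta)|\,|\Sigma_qu|$. Taking $\beta=0$ gives $\Sigma_q^2=\Sigma^2$, so $\Sigma_q=\Sigma$. Then $\phi'(s\beta)=\phi'(\beta)$ near $0$, and hence everywhere. If $s=-1$, this means that $\phi(y-\beta)=2\phi(0)-\phi(\beta-y)$. Replacing $q$ by its image under $x\mapsto-x$, we may assume $s=1$.

Put $M^p_r(u)=\E_p\ip ux^r$ on $U$. For small $u$,
\[
\E_p\,x\,\phi(\ip ux+\beta)=\sum_{r\ge2}\frac{\phi^{(r-1)}(\beta)}{r!}\nabla M_r^p(u).
\]
Suppose that $r\ge3$ is the least index with $R=M^p_r-M^q_r\ne0$. The terms of degree $r$ in the square of \eqref{eq:eik} give
\[
\phi'(\beta)\,\phi^{(r-1)}(\beta)\,\ip{\Sigma u}{\nabla R(u)}=0 .
\]
By (A1) the first two factors are nonzero for some $\beta$. In an eigenbasis of $\Sigma$ on $U$, the operator $\ip{\Sigma u}{\nabla}$ multiplies every nonconstant monomial by a positive number. So $R=0$, a contradiction. Thus $p$ and $q$ have the same moments, and they are equal because their supports are compact.
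\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There is a map $\Psi$ from schedules and norm records to congruence classes, depending only on the architecture and on $\phi$, with the following property. For every $p\in\mathcal P$ and every $\psi_0$ regular for $p$, almost surely either the run is unbounded or $\Psi$ returns the class of $p$.

In particular, if $k_1\ge d$, this holds for every $p\in\mathcal P$ and almost every $\psi_0$. For arbitrary widths it holds for almost every $\psi_0$ whenever the positive eigenvalues of $\Sigma_p$ are simple.
\end{theorem}

\begin{proof}
Given a schedule and a record, consider all $q\in\mathcal P$ that have a run with this schedule and record converging to a point regular for $q$. If they form one congruence class, let $\Psi$ return it. Otherwise let $\Psi$ return the class of $\delta_0$. By Lemma~\ref{lem:univ} and Theorem~\ref{thm:rigid}, for almost every schedule all these $q$ are congruent. By Lemma~\ref{lem:reg}, $p$ is almost surely among them when its run is bounded.
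\end{proof}

The run is bounded, for example, whenever $\sum\varepsilon_t$ is small enough in terms of $|\psi_0|$, the radius of the data, $\mathcal B$ and the model.

\begin{corollary}\label{cor:test}
Assume (A1) and (A2), and let $p,\tilde p\in\mathcal P$ be non-congruent. Suppose that the initializations are independent of the schedule and almost surely regular, and that the runs are almost surely bounded. For every $\delta>0$, some classifier decides from one run which distribution was used, with error below $\delta$. It reads the schedule and the layer norms for finitely many steps and to finitely many digits.
\end{corollary}

\begin{proof}
For each distribution, consider the pairs (schedule, record) that come from a schedule in the event of Lemma~\ref{lem:univ} and a run with a regular limit. These two sets are disjoint Borel images of Borel sets, so a Borel set separates them by Lusin's theorem. The two laws of the observation are thus mutually singular. Under their sum, the separating set can be approximated by events that depend on finitely many digits.
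\end{proof}

\begin{remark}
Condition (iii) cannot be dropped. Let $m=k_1+k_{L-1}+1$ and $d=2m+1$. Let $X,Y$ be independent and uniform on the unit sphere of $\R^{m+1}$, and let $X^\circ,Y^\circ$ be their first $m$ coordinates. The laws of $(X,2Y^\circ)$ and $(X^\circ,2Y)$ have different covariance spectra. The rows of $W_1$, the columns of $W_L$ and $b_L$ are $m$ vectors in total. After a rotation of the block of dimension $m+1$, they all vanish in its last coordinate, and reflection symmetry preserves this during training. Every run on either law thus reduces to a run on $(X^\circ,2Y^\circ)$, and has the same record as a run on the other law.
\end{remark}

\section{Analytical experiment}
We now examine two-class discrimination, the task studied numerically in~\cite{NBB}, in the limit of infinite width. For the classes below the outcome can be computed exactly, and no simulation is used.

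\subsection{Experimental settings}
Take one hidden layer in the mean-field scaling~\cite{MMN,Nguyen}. A neuron is a random element $(w_t,v_t,b_t)$ of $\R^d\times\R^d\times\R$, and $c_t\in\R^d$ is the output bias. In this section $\E$ averages over the neuron. For a data distribution $P$, put
\[
r_t(X)=X-c_t-\E\,v_t\,\phi(\ip{w_t}X+b_t).
\]
With $\phi$ and $\phi'$ evaluated at $\ip{w_t}X+b_t$, the step \eqref{eq:step} becomes
\begin{equation}\label{eq:mf}
\begin{aligned}
w_{t+1}&=(1-\lambda^w_t)w_t+\eta^w_t\!\int\!\ip{v_t}{r_t}\,\phi'\,X\,dP,&
v_{t+1}&=(1-\lambda^v_t)v_t+\eta^v_t\!\int\! r_t\,\phi\,dP,\\
b_{t+1}&=(1-\lambda^b_t)b_t+\eta^b_t\!\int\!\ip{v_t}{r_t}\,\phi'\,dP,&
c_{t+1}&=(1-\lambda^c_t)c_t+\eta^c_t\!\int\! r_t\,dP .
\end{aligned}
\end{equation}
The embedding consists of the square roots of the eigenvalues of $\E\,w_tw_t^\top$ and $\E\,v_tv_t^\top$. The schedule is arbitrary, and we assume the following.
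\begin{enumerate}
\item[(C1)] \textbf{(Initialization)} The law of $w_0$ is orthogonally invariant, $b_0$ is independent of $w_0$, $c_0=0$, and $v_0=\tau w_0$ for a constant $\tau$. The value $\tau=0$ is allowed.
\item[(C2)] \textbf{(Integrability)} Either $\phi$ is Lipschitz, $\phi'$ is a bounded Borel version of its derivative, and $(w_0,b_0)$ has finite second moments; or $\phi$ is $C^1$ and $(w_0,b_0)$ is bounded.
\end{enumerate}
Under (C2) all terms of \eqref{eq:mf} stay finite, by induction. The first option covers ReLU with Gaussian initialization.

\subsection{Baseline experiment (two classes)}
Identify $\R^{16}$ with the $2\times2$ quaternionic matrices $x=(x_1,x_2)$, with columns in $\HH^2$ and $\ip wx=\re\tr(w^*x)$. The two classes are:
\begin{itemize}
\item $p_\perp$, the Haar measure on $\mathrm{Sp}(2)=\{x:x^*x=I\}$;
\item $p_\parallel$, the law of $(a,a\theta)$, where $a\in S^7\subset\HH^2$ and $\theta\in S^3\subset\HH$ are independent and uniform.
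\end{itemize}
The second support is homeomorphic to $S^7\times S^3$. It is classical that $\pi_6(\mathrm{Sp}(2))=0$ and $\pi_6(S^3)=\mathbb Z/12$~\cite{MT,Toda}. The supports are therefore not homotopy equivalent, and the two classes are not congruent.

Let $K_\perp$ be the group of maps $x\mapsto AxB$ with $A,B\in\mathrm{Sp}(2)$. Let $K_\parallel$ be the subgroup in which $B$ is diagonal or antidiagonal. For $w=(w_1,w_2)$ put
\[
\Delta_\perp(w)=|w_1|^2|w_2|^2-|w_1^*w_2|^2,\qquad \Delta_\parallel(w)=|w_1^*w_2|^2 .
\]

\begin{lemma}\label{lem:geo}
Let $(p,K,\Delta)$ denote either of the two cases.
\begin{enumerate}
\item[(a)] $K$ contains $-I$, preserves $p$, and is transitive on its support. Every $K$-equivariant map from the support to $\R^{16}$ has the form $x\mapsto\gamma x$. Every matrix commuting with $K$ is scalar.
\item[(b)] If $w$ is uniform on the unit sphere, the law of $\Delta(w)$ is the same in both cases.
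\item[(c)] For every $w$ there is a linear isometry $\iota:\R^2\to\R^{16}$ such that $w=\iota(s_1,s_2)$, where $s_1\ge s_2\ge0$ and $s_1^2s_2^2=\Delta(w)$, with the following property. For all $s',s''\in\R^2$ and every locally bounded Borel function $g$,
\begin{equation}\label{eq:J}
\int g(\ip{\iota s'}x)\,dp=J_0,\qquad\int x\,g(\ip{\iota s'}x)\,dp=\iota J_1,\qquad\int x\,\ip{\iota s''}x\,g(\ip{\iota s'}x)\,dp=\iota J_2 .
\end{equation}
Here $J_0,J_1,J_2$ depend only on $(s',s'',g)$, and not on $w$ or on the case.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Invariance and transitivity follow from the definitions. An equivariant map sends a point to a vector fixed by its stabilizer. It suffices to check, at one point, that such vectors are multiples of that point.

For $p_\perp$ take $x=I$. A matrix commuting with all of $\mathrm{Sp}(2)$ is a real multiple of $I$. For $p_\parallel$ take $x=(e_1,e_1)$. Its stabilizer contains left multiplication by $\diag(1,-1)$, conjugation by unit quaternions, and the exchange of columns. These force the second row to vanish, the entries to be real, and the columns to be equal. The last claim follows because each support spans $\R^{16}$.

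(b) By homogeneity it suffices to compare the laws of $(|w|^2,\Delta(w))$ for a standard Gaussian $w$. Split $w_2$ into its components in $w_1\HH$ and in the orthogonal complement. Then $\Delta_\parallel$ and $\Delta_\perp$ are $|w_1|^2$ times the squared lengths of these components. Both spaces have real dimension four, so given $w_1$ the two lengths are exchangeable.

(c) Let $Z$ be a real coordinate of a uniform point of $S^7$, and let $\theta\in S^3$ be uniform and independent of $Z$. We first show that in both cases
\begin{equation}\label{eq:proj}
\ip wx\ \overset{\rm law}=\ Z\,\bigl(|w|^2+2\sqrt{\Delta(w)}\,\re\theta\bigr)^{1/2}.
\end{equation}
For $p_\parallel$ this follows from $\ip wx=\ip{w_1+w_2\bar\theta}{a}$.

For $p_\perp$, the function $\Delta_\perp(w)=\frac12\bigl(|w|^4-\|w^*w\|_F^2\bigr)$ is $K_\perp$-invariant. By the quaternionic singular value decomposition~\cite{Zhang} we may take $w=\diag(s_1,s_2)$ with $s_i\ge0$. Then $\ip wx=\re(s_1x_{11}+s_2x_{22})$. On $\mathrm{Sp}(2)$ we have $|x_{11}|=|x_{22}|$. Haar measure is unchanged when the second column is multiplied on the right by an independent uniform unit quaternion. So $\ip wx$ has the law of $\re\bigl(x_{11}(s_1+s_2\theta)\bigr)$, which is that of $Z\,|s_1+s_2\theta|$. This proves \eqref{eq:proj}.

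Since $Z$ and $\re\theta$ are symmetric, $M_n(w)=\int\ip wx^n\,dp$ equals $P_n(|w|^2,\Delta(w))$, with the same polynomial $P_n$ in both cases.

Next we find a plane through $w$, with orthonormal coordinates $s$, on which $\Delta=s_1^2s_2^2$ and to which $\nabla\Delta$ is tangent. We may first move $w$ by an element of $K$. For $p_\perp$ take the real diagonal matrices. They form the fixed space of conjugation by the diagonal elements of $\mathrm{Sp}(2)$, so the gradient of any invariant function is tangent to them.

For $p_\parallel$ make $w_1^*w_2$ real. Write
\[
w=\alpha\,(y,y)/\sqrt2+\beta\,(z,-z)/\sqrt2
\]
with unit vectors $y,z\in\HH^2$ and $\alpha,\beta\ge0$, choosing $y=z$ if $\alpha\beta=0$. We have $2w_1^*w_2=\alpha^2-\beta^2+\alpha\beta(z^*y-y^*z)$, so $y^*z$ is real. Now let $(\alpha,\beta)$ range over $\R^2$. On this whole plane $w_1^*w_2=s_1s_2$, where $s_{1,2}=(\alpha\pm\beta)/\sqrt2$. Moreover $\nabla\Delta_\parallel=2s_1s_2\,(w_2,w_1)$ lies in the plane.

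In both cases a signed permutation of the coordinates gives $s_1\ge s_2\ge0$ at the given $w$. This defines $\iota$. On the plane,
\[
M_n(\iota s)=P_n(|s|^2,s_1^2s_2^2),\qquad(\nabla M_n)(\iota s)=\iota\,\nabla_s\bigl[P_n(|s|^2,s_1^2s_2^2)\bigr].
\]
These identities, and the derivative of the second in the direction $s''$, give \eqref{eq:J} for polynomial $g$. Each left side of \eqref{eq:J} integrates $g$ against a compactly supported scalar or vector measure on $\R$. Such measures are determined by their moments, so \eqref{eq:J} holds for all $g$.
\end{proof}

\begin{theorem}\label{thm:iso}
Let $d\ge16$ and $\varrho>0$, and let $\nu$ be any compactly supported distribution on $\R^{d-16}$. Let $P_\perp$ and $P_\parallel$ be the laws of $X=(\varrho x,y)$, where $y\sim\nu$ is independent of $x\sim p_\perp$ or $x\sim p_\parallel$, respectively. Under (C1) and (C2), for every schedule, the runs \eqref{eq:mf} on $P_\perp$ and $P_\parallel$ have the same encoder singular values, decoder singular values and reconstruction loss at every step.
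\end{theorem}

\begin{proof}
Let $K$ act on the first $16$ coordinates. It preserves the data and the initial law of the neuron. Hence the law of the neuron is $K$-invariant at all times, $c_t$ is fixed by $K$, and $r_t$ is equivariant. By Lemma~\ref{lem:geo}(a), $c_t=(0,\hat c_t)$, and on the support of the data
\[
r_t(\varrho x,y)=\bigl(\gamma_t(y)\,x,\ R_t(y)\bigr)
\]
for some functions $\gamma_t$ and $R_t$.

Attach to each neuron the isometry $\iota$ given by Lemma~\ref{lem:geo}(c) for the first $16$ coordinates of $w_0$. We prove by induction that
\[
w_t=(\iota s^w_t,\hat w_t),\qquad v_t=(\iota s^v_t,\hat v_t),
\]
where $\hat c_t$ and the law of $\Xi_t=(s^w_t,s^v_t,\hat w_t,\hat v_t,b_t)$ are the same in both cases.

For $t=0$, the vector $s_0^w$ is determined by the norm and the value of $\Delta$ on the first block of $w_0$. Given its norm, $\hat w_0$ and $b_0$, that block is uniform on a sphere. So the claim follows from Lemma~\ref{lem:geo}(b) and $v_0=\tau w_0$.

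Suppose that the claim holds at time $t$, and put $g(u)=\phi(\varrho u+\ip{\hat w_t}y+b_t)$. Since $|x|^2=2$ on the support, averaging over $x$ gives
\[
\gamma_t(y)=\varrho-\tfrac12\,\E\!\int\!\ip{\iota s_t^v}x\,g(\ip{\iota s_t^w}x)\,dp,\qquad
R_t(y)=y-\hat c_t-\E\,\hat v_t\!\int\! g(\ip{\iota s^w_t}x)\,dp .
\]
By \eqref{eq:J}, these functions are the same in both cases.

Substitute $\ip{v_t}{r_t}=\gamma_t(y)\ip{\iota s^v_t}x+\ip{\hat v_t}{R_t(y)}$ into \eqref{eq:mf}. For fixed $y$, every integral over $x$ is computed by \eqref{eq:J}, with $g$ as above or with $\phi'$ in place of $\phi$. So the first blocks of $w_{t+1}$ and $v_{t+1}$ lie in the range of $\iota$. Moreover, $\Xi_{t+1}$ is the same function of $\Xi_t$ in both cases, and $\hat c_{t+1}$ is the same. This completes the induction.

The matrix $\E\,w_tw_t^\top$ commutes with $K$. By Lemma~\ref{lem:geo}(a) it is block diagonal, with blocks $\frac1{16}\E|s^w_t|^2\,I$ and $\E\,\hat w_t\hat w_t^\top$. It is thus the same in both cases, and so is $\E\,v_tv_t^\top$. Finally, the loss equals $\frac12\int(2\gamma_t^2+|R_t|^2)\,d\nu$.
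\end{proof}

\paragraph{Conclusion}
Within (C1) and (C2), no activation, schedule or training time lets the limiting embedding distinguish these two data manifolds.

\subsection{Many classes}
\begin{corollary}
The set $\mathcal P$ contains $2^{\lfloor d/16\rfloor}$ pairwise non-congruent distributions whose runs \eqref{eq:mf} have the same embeddings and losses, for every schedule and every model satisfying (C1) and (C2).
\end{corollary}

\begin{proof}
Take $\lfloor d/16\rfloor$ independent blocks and pad with zeros. Let block $j$ be $j$ times a sample of either $p_\perp$ or $p_\parallel$. By Theorem~\ref{thm:iso}, switching one block changes neither the embeddings nor the losses. Block $j$ has covariance $j^2I/8$, so a congruence between two such products preserves every block. It must then match their marginals, which forces the same choice in each block.
\end{proof}

\subsection{Large finite width}
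Replace $\E$ in \eqref{eq:mf} by the average over $k$ independently initialized neurons. This is \eqref{eq:step} with $L=2$, where $W_1$ has rows $w^{(j)}$ and $W_2$ has columns $v^{(j)}/k$. The learning rates are $k\eta^w$, $k\eta^b$, $\eta^v/k$ and $\eta^c$.

\begin{corollary}\label{cor:wide}
Assume (C1), with $\phi\in C^2$ and $(w_0,b_0)$ bounded, and fix a schedule and a time $t$. Train networks of width $k$ on $n$ independent samples from $p_\perp$ and from $p_\parallel$. The squared singular values of $k^{-1/2}W_1$ and $k^{1/2}W_2$ differ between the two networks by $O(k^{-1/2}+n^{-1/2})$ in expectation. For training on the distributions themselves, the term $n^{-1/2}$ is absent.
\end{corollary}

\begin{proof}
Couple each neuron with the solution of \eqref{eq:mf} that has the same initial value. These ideal neurons are independent of each other and of the sample. Up to time $t$ all variables lie in a fixed compact set, on which the integrands are Lipschitz.

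Let $\delta_s$ be the average distance between real and ideal neurons at time $s$, plus the distance between the output biases. Then $\delta_{s+1}$ is at most $C\delta_s$ plus two sampling errors. One comes from averaging over the $k$ ideal neurons, and the other from averaging over the $n$ samples. Their expectations are $O(k^{-1/2})$ and $O(n^{-1/2})$. Since $\delta_0=0$, the second-moment matrices of the neurons are within $O(k^{-1/2}+n^{-1/2})$ of their limits in expectation. Weyl's inequality and Theorem~\ref{thm:iso} finish the proof.
\end{proof}

\paragraph{Conclusion}
Both main theorems can apply to the same model. Take $\phi=\tanh$, $w_0$ uniform on a sphere, $b_0$ uniform on an interval, a zero decoder, and a schedule as in (A2) with $\sum\varepsilon_t$ small. For every $k\ge16$ the initialization is almost surely regular, so by Corollary~\ref{cor:test} one run distinguishes $p_\perp$ from $p_\parallel$. By Corollary~\ref{cor:wide}, the rescaled embeddings at any fixed time nevertheless merge as $k\to\infty$. In this model, no positive separation margin for the pair is uniform in the width.

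\section{Conclusion}
Weight spectra carry much more than the covariance spectrum. Under (A1)--(A3), the layer norms along one bounded run determine a centred, compactly supported distribution up to an orthogonal map. The whole run is needed, in the sense that no fixed number of checkpoints separates all distributions. The information can also vanish in the mean-field limit: under (C1) and (C2), exponentially many non-congruent distributions share their spectra, including pairs whose supports have different topology.

Theorem~\ref{thm:main} is a statement about identifiability from exact observations. It provides no efficient recovery algorithm, and no bound on the number of steps or digits in Corollary~\ref{cor:test}. It does not cover ReLU, minibatches, Adam, variational objectives, or truncated and normalized embeddings. Theorem~\ref{thm:iso} does not cover deeper networks or a decoder initialized independently of the encoder. Whether either change restores identifiability at infinite width remains open.

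\end{document}
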